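# DBNP: Approximate Density-Based Clustering with a Nearly Optimal Number of Black-Box Region Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** DBSCAN and DBRS learn about a dataset through region queries, each of which lists the identifiers of one point's neighbors. We study how many queries are needed when they are the only source of spatial information. For any $n$ points in Euclidean $\mathbb R^d$, we show that $q$ random queries predict the neighborhoods of all points with an expected $O(dn/q)$ errors per point on average, and their sizes with root-mean-square error $O(\sqrt d\,n/q)$. Neither bound depends on the density of the data. For $d\ge2$ and $d\le q\le n/2002$, both are optimal up to constant factors, even among adaptive algorithms.

On this result we build a clustering method called DBNP. With probability $1-\alpha$, it computes the purity-density-based clustering up to a tolerance of $t$ neighbors per point, using $O(\sqrt d\,(n/t)\log(n/\alpha))$ queries. Every method needs $\Omega((\sqrt d+\log(1/\alpha))\,n/t)$ queries when $d\ge2$, $\alpha\le0.1$, $n\ge2\,MinPts$ and $\sqrt d+\ln(1/\alpha)\le t\le MinPts/(36\sqrt d)$. These bounds count queries only. The computation between queries is exponential for Euclidean neighborhoods. For box-shaped neighborhoods we make it polynomial, with $O(\sqrt d\log^{3/2}n)$ times as many queries.

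## 1. Introduction

A ***region query*** retrieves the points within distance *Eps* of a given data point. We call a clustering method ***black-box*** if its only spatial information is the lists of identifiers that these queries return. DBSCAN [2] is such a method, and it makes one query per point. Wang and Hamilton [1] proposed DBRS, which saves queries by examining only a random sample of the neighborhoods. They also posed the problem of ***α-approximate density-based clustering***, in which a method may stop early if the chance of having missed a cluster is at most $\alpha$. Their work raises four questions.

First, how much do the examined neighborhoods reveal about the others? DBRS treats most neighborhoods in a dense cluster as redundant, but nothing is proved about what they contain.

Secondly, must a point be queried before it can be classified? DBRS spends a query on every noise point. Counting a point's neighbors in a random sample avoids this cost, but the error grows with the size of the neighborhood. This matters most for purity, which compares two counts that may both be very large.

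Thirdly, how can missed joins be controlled? DBRS can leave one cluster in two pieces [1, Figure 16], and further random samples were suggested as a remedy.

Fourthly, what is the least number of queries with which any method can offer a guarantee at level $\alpha$?

Our answers rest on one fact: ***a few neighborhoods predict all the others***. From $q$ random queries, the neighborhood of an average point can be predicted with $O(dn/q)$ errors, and its size can be estimated to within $O(\sqrt d\,n/q)$. Nothing is assumed about the distribution of the data. For example, querying one percent of a planar dataset gives the neighborhood sizes with a bounded average error, however large the neighborhoods are. Table 1 compares this bound with earlier ones.

| Method | Points used for root-mean-square error $\varepsilon n$ | Needs coordinates |
|---|---|---|
| Random sample | $O(\varepsilon^{-2})$ | no |
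| ε-approximation [8] | $\varepsilon^{-2d/(d+1)}$, up to logarithms, for fixed $d$ | yes |
| Theorem 1 | $O(\sqrt d/\varepsilon)$ | no |

Table 1. Estimating the Sizes of All Neighborhoods

The resulting method is called ***Density-Based clustering with Neighborhood Prediction (DBNP)***. Given a tolerance $t$, it makes $O(\sqrt d\,(n/t)\log(n/\alpha))$ queries. With probability $1-\alpha$, it finds every core point, accepts no point that misses the thresholds by more than $t$, and misses at most $t$ joins at any point.

In the parameter range given in the abstract, this number of queries is optimal up to the logarithmic factor. In that range it is optimal up to a constant factor if $d$ is fixed and $\alpha\le1/n$. Some tolerance is unavoidable: for $3\le MinPts\le n/2$ and $\alpha\le0.1$, even deciding whether a cluster exists takes $\Omega(n)$ queries.

Section 2 reviews earlier work. Section 3 presents the prediction theorem and DBNP. Section 4 compares DBNP with all other black-box methods by proving lower bounds. Section 5 analyzes exact classification, other neighborhood shapes, and run time. Section 6 states what remains open.

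## 2. Related Work

We first group the known ways of reducing the cost of density-based clustering, and then discuss the work closest to our technique.

### 2.1 Categorization of Methods

*Coordinate-based methods* use grids and other geometric structures to compute exact or approximate DBSCAN clusterings [3, 4]. They read the coordinates of every point, so our lower bounds do not apply to them.

*Sampling methods* examine a subset of the points or of the pairs. Examples are DBRS [1], DBSCAN++ [5], and SNG-DBSCAN [6]. The statistical guarantees of the last two assume that the data are drawn from a suitably regular density.

*Restricted-interface methods* treat queries as the scarce resource and local computation as secondary, as we do. Rahman et al. [7] cluster the database of a location-based service through nearest-neighbor queries that also return locations.

*Summary methods* replace the dataset by a subset, called an ε-approximation, whose scaled count in every ball is correct to within $\varepsilon n$. For fixed $d$, subsets of size $\varepsilon^{-2d/(d+1)}$ suffice up to logarithmic factors [8]. This exponent cannot be improved for half-spaces, which are limits of balls [9]. Our exponent is 1 in every dimension. The improvement is possible because we do more with a sample than count it.

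### 2.2 Three Approaches to Completing a Matrix

A region query reveals one row and one column of the adjacency matrix, so our task is a form of matrix completion.

Skeleton decompositions recover a matrix of nearly low rank from a few rows and columns [10]. Chan and Li [11] use this idea for networks in which the neighborhoods of sampled vertices are observed. Their guarantee requires a low-rank model, whereas the adjacency matrix of a planar dataset can have full rank.

Srebro, Alon and Jaakkola [12] used Warren's theorem [15] to show that the signs of a low-rank matrix can be predicted from independently sampled entries. Coregliano and Malliaris [13] study completion from randomly retained entries for general classes. Our Lemma 1 is the counting argument of [12]. The rest of that argument does not transfer to whole rows, as Section 4.1 shows.

The one-inclusion rule of Haussler, Littlestone and Warmuth [14] predicts one coordinate of a vector from all the others. Herbster, Pasteris and Pontil [18] give an efficient online predictor for matrices with a large margin. Our central observation is that region queries supply exactly the input that such rules need.

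We also use three standard devices: the difference estimator of survey sampling [19], iterative reweighting [16], and backwards analysis of sampled spanning forests [17]. To our knowledge, the rates $dn/q$ and $\sqrt d\,n/q$, their optimality, and the resulting clustering bounds are new.

## 3. Density-Based Clustering with Neighborhood Prediction

### 3.1 Basic Concepts

The dataset $D$ consists of $n$ points of $\mathbb R^d$, which may coincide. We scale distances so that $Eps=1$, write $m=MinPts$, and take $0\le MinPur\le1$. An algorithm knows $d$, the parameters, and the identifier and non-spatial property of every point. It does not know the coordinates. Its cost is the largest number of queries that it can make.

**Definition 1** Let $A(u,v)=1$ if $\|u-v\|\le1$, and $A(u,v)=0$ otherwise. The ***neighborhood*** of $u$ is $N(u)=\{v\in D: A(u,v)=1\}$. The ***matching neighborhood*** $N'(u)$ consists of the members of $N(u)$ with the same property as $u$. A region query at $u$ returns the identifiers in $N(u)$.

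**Definition 2** Put
$$f_1(u)=|N'(u)|-m,\qquad f_2(u)=|N'(u)|-MinPur\cdot|N(u)|.$$
The ***slack*** of $u$ is $\min(f_1(u),f_2(u))$. A ***core point*** is a point whose slack is nonnegative.

**Definition 3** Given a set $K\subseteq D$ of accepted points, a ***link*** is a pair of distinct matching neighbors, at least one of which is in $K$.

**Definition 4** A ***$t$-tolerant clustering*** is a set $K\subseteq D$ and a partition of $D$ into groups such that:

- (C1) $K$ contains every core point and no point whose slack is less than $-t$;
- (C2) each group is connected by links between its own members;
- (C3) each point has at most $t$ links to points outside its group.

For $t=0$, the groups that meet $K$ are the purity-density-based clusters of [1], and the other groups are single noise points. For general $t$, every core point shares its group with all but $t$ of its matching neighbors. Thus no cluster goes undetected.

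### 3.2 Predicting Neighborhoods

Let $\mathcal M_b$ be the set of $b\times b$ matrices $(A(x_i,y_j))_{i,j}$, where $x_1,\dots,x_b,y_1,\dots,y_b$ range over $\mathbb R^d$. We regard each matrix as a single binary vector of length $b^2$.

**Definition 5** A set $F$ of coordinates is ***shattered*** by a set of binary vectors if all $2^{|F|}$ patterns occur on $F$.

**Lemma 1** Every set shattered by $\mathcal M_b$ has fewer than $16db$ coordinates.

**Proof:** The entries are determined by the signs of the quadratic polynomials $\|x_i-y_j\|^2-1$ in $\nu=2db$ variables. Scaling a configuration by a factor slightly below 1 preserves its matrix and makes all these polynomials nonzero.

Warren's theorem [15] states that $f\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ variables take at most $(4e\Delta f/\nu)^\nu$ patterns of nonzero signs. If $f\ge\nu$ coordinates are shattered, then $x=f/\nu$ satisfies $2^x\le8ex$. This forces $x<8$. ♦

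**Lemma 2** (Haussler, Littlestone and Warmuth [14]) Suppose that a set $\mathcal M$ of binary vectors of the same length shatters no set of more than $V$ coordinates. Then there is a rule that guesses any specified coordinate from all the other coordinates and, for each vector in $\mathcal M$, is wrong at no more than $V$ coordinates.

Fix such a rule for $\mathcal M_b$.

**Definition 6** A ***prediction trial*** for a probability distribution $\mu$ on $D$ draws, all independently, points $x_1,\dots,x_b$ from $\mu$, uniform points $y_1,\dots,y_b$ from $D$, and a uniform position $(i,j)\in\{1,\dots,b\}^2$. It queries the $2b$ points.

For $u,v\in D$, let $M^{u,v}$ be the matrix of these points after $x_i$ is replaced by $u$ and $y_j$ by $v$. Let $\hat A(u,v)$ be the rule's guess for entry $(i,j)$ of $M^{u,v}$. The ***error set*** of $u$ is
$$Err(u)=\{v:\hat A(u,v)\ne A(u,v)\}.$$

Every entry of $M^{u,v}$ other than $(i,j)$ involves a queried point. Hence the same $2b$ queries determine $\hat A(u,v)$ for all $n^2$ pairs.

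**Lemma 3** A prediction trial satisfies $\mathbb E\sum_u\mu(u)|Err(u)|\le16dn/b$.

**Proof:** Draw $u$ from $\mu$ and $v$ uniformly, independently of each other and of the trial. Whatever the value of $(i,j)$, the row points of $M^{u,v}$ are $b$ independent draws from $\mu$, and its column points are $b$ further independent uniform draws. So the matrix $M^{u,v}$ is independent of $(i,j)$.

By Lemmas 1 and 2, the rule is wrong at no more than $16db$ of the $b^2$ positions of this matrix. Therefore $\Pr[v\in Err(u)]\le16d/b$. Multiplying by $n$ gives the claim. ♦

A further sample corrects the predicted counts. Let $c_u(v)\in[-1,1]$ be known coefficients, and query new independent uniform points $z_1,\dots,z_b$. We estimate $\sum_vc_u(v)A(u,v)$ by
$$\sum_vc_u(v)\hat A(u,v)+\frac nb\sum_{k=1}^bc_u(z_k)\bigl(A(u,z_k)-\hat A(u,z_k)\bigr).\tag{1}$$
Given the trial, this estimate is unbiased. The terms of the second sum are independent, are at most 1 in absolute value, and vanish unless $z_k\in Err(u)$. Hence the variance of (1) is at most
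$$\frac nb\,|Err(u)|.\tag{2}$$
For plain sampling, the corresponding bound has $|N(u)|$ in place of $|Err(u)|$.

**Theorem 1** For every dataset in $\mathbb R^d$ and every integer $b\ge1$, queries at $3b$ independent uniform points yield sets $\hat N(u)$ and numbers $\hat c(u)$ such that
$$\mathbb E\,\frac1n\sum_u|\hat N(u)\,\triangle\,N(u)|\le\frac{16dn}{b},\qquad \mathbb E\,\frac1n\sum_u\bigl(\hat c(u)-|N(u)|\bigr)^2\le\frac{16dn^2}{b^2}.$$

**Proof:** Run a prediction trial with $\mu$ uniform, and put $\hat N(u)=\{v:\hat A(u,v)=1\}$. Let $\hat c(u)$ be the estimate (1) with all coefficients equal to 1. Apply Lemma 3 and (2). ♦

Formula (1) also estimates $f_1$ and $f_2$. For $f_1(u)$, take $c_u(v)$ to be the indicator that $u$ and $v$ have the same property, and subtract $m$ from the result. For $f_2(u)$, take $c_u(v)$ to be that indicator minus *MinPur*.

### 3.3 DBNP Algorithm

Once $K$ has been chosen, groups are joined by a second kind of trial.

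**Definition 7** A ***merging trial*** for $\mu$ draws and queries $x_1,\dots,x_b,y_1,\dots,y_b$ as in Definition 6. For every link at a queried point, it merges the current groups of the two ends. Its error set $Err(u)$ consists of the points that are linked to $u$ and remain outside the group of $u$.

**Lemma 4** For any $K$ and any current partition, a merging trial satisfies $\mathbb E\sum_u\mu(u)|Err(u)|\le2n/b$.

**Proof:** Independently draw two more points, $u=x_{b+1}$ from $\mu$ and $v=y_{b+1}$ uniformly. Form a bipartite graph with one vertex for each of the $2b+2$ draws, in which $x_i$ and $y_j$ are adjacent when the corresponding points are linked.

Every edge other than $x_{b+1}y_{b+1}$ has a queried end. So if $x_{b+1}y_{b+1}$ lies on a cycle, the trial puts $u$ and $v$ in the same group. Thus $v\in Err(u)$ only if $x_{b+1}y_{b+1}$ is a bridge.

The graph has at most $2b+1$ bridges, and by symmetry all $(b+1)^2$ pairs are equally likely to be bridges. Hence $\Pr[v\in Err(u)]\le(2b+1)/(b+1)^2\le2/b$. ♦

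Both kinds of trial therefore satisfy
$$\mathbb E\sum_u\mu(u)|Err(u)|\le\kappa n/b\quad\text{for every }\mu,\tag{3}$$
with $\kappa=16d$ and $\kappa=2$, respectively. In both cases, a later query at $v$ shows, for every $u$, whether $v\in Err(u)$.

A single trial may serve some points badly. DBNP detects these points and samples them more heavily, much as DBRS directs its samples to unclassified points. Figure 1 gives the algorithm.

```
Procedure Focus(Trial, κ)
1   w(u) = 1 for every u in D;
2   repeat R times
3     { μ(u) = w(u) / (sum of all weights), for every u;
4       run Trial for μ;
5       query b independent uniform points z_1, ..., z_b;
6       if (Trial is a prediction trial)
7           record the estimates (1) of f_1(u) and f_2(u), for every u;
8       for every u with more than 256κ of the draws z_k in Err(u)
9           w(u) = 256 * w(u); }          /* u fails this round */

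Algorithm DBNP(D, MinPts, MinPur, t, α)
10  κ = 16d;  b = ceil(1024 * sqrt(κ) * n / t);  R = ceil(log2(4n / α));
11  Focus(prediction trial, κ);
12  K = { u : the median estimates of f_1(u) and f_2(u) are both >= -t/2 };
13  put every point in a group of its own;
14  Focus(merging trial, 2);
15  return K and the groups;
```

Figure 1. DBNP Algorithm

### 3.4 Approximate Clustering

**Definition 8** A round of Focus is ***good*** for $u$ if $|Err(u)|\le512\kappa n/b$ and, in the case of a prediction trial, both estimates for $u$ have error at most $512\sqrt\kappa\,n/b$.

**Lemma 5** Suppose that (3) holds with $\kappa\ge2$. With probability at least $1-\alpha/2$, every point has more than $R/2$ good rounds.

**Proof:** We bound separately the rounds that a point fails and the rounds that it passes although they are not good for it.

*Failed rounds.* Given the trial, the number $X_u$ of draws $z_k$ in $Err(u)$ is binomial with mean $\lambda_u=b|Err(u)|/n$. Condition on the earlier rounds. By (3) and Markov's inequality, the expected $\mu$-measure of the failing points is at most $1/256$. So each round at most doubles the expected total weight.

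The final total weight thus has expectation at most $n2^R$. It exceeds $4^R$ with probability at most $n2^{-R}\le\alpha/4$. If it does not, then no point fails more than $R/4$ rounds, because $256^{R/4}=4^R$.

*Misleading rounds.* Call a round misleading for $u$ if $u$ does not fail it and it is not good for $u$. Condition on everything before line 5 of the round. There are two cases.

- If $|Err(u)|>512\kappa n/b$, then $\lambda_u>512\kappa\ge1024$. Chebyshev's inequality gives $\Pr[X_u\le256\kappa]\le4/\lambda_u\le2^{-8}$.
- Otherwise, each estimate has variance at most $512\kappa n^2/b^2$ by (2). Each exceeds its permitted error with probability at most $1/512$.

In both cases, the round is misleading with conditional probability at most $2^{-8}$. A union bound over sets of $\lceil R/4\rceil$ rounds shows that $u$ has at least $R/4$ misleading rounds with probability at most $2^R\cdot2^{-2R}$. The sum over all $u$ is at most $\alpha/4$.

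Outside these two events, fewer than $R/2$ rounds are failed or misleading for any point. All its other rounds are good. ♦

**Theorem 2** Let $0<t\le n$ and $0<\alpha\le1/2$. For every dataset in $\mathbb R^d$, each of the following holds with probability at least $1-\alpha$.

(a) DBNP returns a $t$-tolerant clustering after $O(\sqrt d\,(n/t)\log(n/\alpha))$ queries.

(b) With $O(d\,(n/t)\log(n/\alpha))$ queries, Focus yields sets $\hat N(u)$ such that $|\hat N(u)\,\triangle\,N(u)|\le t$ for every $u$.

**Proof:** (a) DBNP makes at most $6bR$ queries. Apply Lemma 5 to the first call of Focus, and then to the second call conditionally on $K$. Both conclusions hold with probability at least $1-\alpha$.

In the first call, $512\sqrt\kappa\,n/b\le t/2$. More than half of the estimates of each $f_i(u)$ are therefore within $t/2$ of the truth, and so is their median. This gives (C1). Groups are merged only along links, which gives (C2).

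In the second call, every $u$ has a round after which at most $1024n/b\le t$ of its links leave its group. Later merges cannot increase this number, which gives (C3).

(b) Run Focus with prediction trials, $\kappa=16d$ and $b=\lceil1536\kappa n/t\rceil$. A good round predicts $N(u)$ with at most $t/3$ errors.

For each $u$, select a prediction that differs in at most $2t/3$ points from the predictions of more than half of the rounds. The prediction of any good round qualifies. Any prediction that qualifies is within $2t/3$ of a good one, and hence within $t$ of $N(u)$. ♦

## 4. Theoretical Comparison of DBNP and Other Black-Box Methods

We compare DBNP with arbitrary randomized, adaptive black-box methods from three viewpoints: neighborhood graphs, core points, and early stopping. Every dataset in this section has a single property value. Then $f_2\ge0$, so the results hold for every value of *MinPur*.

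### 4.1 Comparison from the Viewpoint of Neighborhood Graphs

One might try to replace the prediction rule by any placement of the points that agrees with the answers. This approach fails. Suppose that all points are mutual neighbors. Place the queried points at the origin, and divide the others equally between two opposite unit vectors. All answers are respected, yet about half of the unqueried pairs are wrong.

We now show that no method improves on Theorem 1. The construction uses nearly antipodal points, as in the classical lower bound for computing the diameter of a planar set.

**Definition 9** A ***site*** with parameters $g,k,s$ has $gk$ ***row blocks*** $(h,i)$ and $gk$ ***column blocks*** $(h,j)$, where $1\le h\le g$ and $1\le i,j\le k$. Each block consists of $s$ coincident points, and the site may also contain filler points. Signs $\xi(h,i,j)\in\{-1,1\}$ determine its graph. All its points are mutual neighbors, except that row block $(h,i)$ and column block $(h,j)$ are not neighbors when $\xi(h,i,j)=-1$.

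**Lemma 6** If $d\ge2$ and $k\le\max(1,d-2)$, then every site can be placed in $\mathbb R^d$.

**Proof:** Choose pairwise nonparallel unit vectors $\theta_1,\dots,\theta_g\in\mathbb R^2$ and a small $\eta>0$. Put the filler at the origin.

If $k\le d-2$, let $\rho=\frac12\sqrt{1-(k+1)\eta^2}$. In $\mathbb R^2\times\mathbb R^k$, put row block $(h,i)$ at $(\rho\theta_h,\ \eta\,\xi(h,i,\cdot))$ and column block $(h,j)$ at $(-\rho\theta_h,\ \eta e_j)$. Their squared distance is
$$4\rho^2+\eta^2\bigl(k+1-2\xi(h,i,j)\bigr)=1-2\eta^2\xi(h,i,j).$$
If $d=2$ and $k=1$, put the two blocks at $(\frac12-\eta\,\xi(h,1,1))\theta_h$ and $-\frac12\theta_h$.

In both cases, every other distance tends to a limit below 1 as $\eta\to0$. ♦

Consider a dataset of widely separated sites with the same parameters and independent fair signs, possibly with additional isolated points. We tell the algorithm everything except the signs. A query in a block is then equivalent to revealing the $k$ signs of that block, and other queries reveal nothing. Given a complete run, the unrevealed signs remain independent and fair.

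**Definition 10** A row block is ***open*** after a run if at most $k/2$ of its signs have been revealed and their sum has absolute value at most $\sqrt k/8$.

**Lemma 7** Suppose that there are $Z$ row blocks and at most $Z/1000$ queries. Then a uniformly random row block is open with probability greater than $0.9$.

**Proof:** Let $r$ be the number of revealed signs of the block, and let $P$ be their sum. At most $kZ/1000$ signs are revealed in all, so $\mathbb E\,r\le k/1000$.

Reveal the signs one at a time. Each new sign is fair given the past, so $P^2-r$ is a martingale for each fixed block. Hence $\mathbb E\,P^2=\mathbb E\,r$. Markov's inequality gives $\Pr[r>k/2]\le0.002$ and $\Pr[P^2>k/64]\le0.064$. ♦

**Theorem 3** Let $d\ge2$ and $d\le q\le n/2002$. For any algorithm that makes at most $q$ queries, the two expected errors in Theorem 1 are $\Omega(dn/q)$ and $\Omega(dn^2/q^2)$, respectively, in the worst case over datasets of $n$ points in $\mathbb R^d$.

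**Proof:** Use one site of $n$ points with
$$k=\max(1,d-2),\qquad g=\lceil1000q/k\rceil,\qquad s=\lfloor n/(2gk)\rfloor.$$
Then $k\ge d/3$, the number $Z=gk$ lies between $1000q$ and $1001q$, and $s\ge n/(4Z)$. At least a quarter of the points lie in row blocks.

Condition on a run, and let $u$ lie in an open block. At least $k/2$ column blocks are adjacent to $u$ independently with probability $1/2$. Any guess for $N(u)$ therefore has at least $ks/4$ errors in expectation. Any guess for $|N(u)|$ has mean squared error at least $ks^2/8$.

By Lemma 7, the claimed bounds hold on average over the signs. Each therefore holds for some choice of signs. ♦

### 4.2 Comparison from the Viewpoint of Core Points

Clustering requires only a comparison of each count with a threshold. This task still requires the factor $\sqrt d$.

**Theorem 4** Let $d\ge2$, $1\le t\le m/36$ and $n\ge2m$. An algorithm that satisfies (C1) with probability at least $0.9$ on every dataset of $n$ points in $\mathbb R^d$ needs
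$$\Omega\Bigl(\frac nt\,\min\Bigl\{\sqrt d,\ t,\ \frac mt\Bigr\}\Bigr)$$
queries.

**Proof:** Let
$$k=\bigl\lfloor\min\{\max(1,d-2),\ t^2,\ (m/(36t))^2\}\bigr\rfloor\ge1,$$
and let $s$ be the least even integer greater than $16t/\sqrt k$. Since $t\ge\sqrt k$, we have $s\le18t/\sqrt k$, and hence $2ks\le36t\sqrt k\le m$.

Put $g=\lfloor m/(2ks)\rfloor$. Add filler so that each site has $m+ks/2\le5m/4$ points. Use as many sites as possible, and isolate the remaining points. There are at least $2n/(5m)$ sites, each with $gk\ge m/(4s)$ row blocks. So
$$Z\ge\frac n{10s}\ge\frac{\sqrt k\,n}{180t}.$$

If the signs of a row block have sum $S$, each of its points has exactly $m+sS/2$ neighbors. Condition (C1) requires these points to be accepted if $S\ge\sqrt k/8$. It requires them to be rejected if $S\le-\sqrt k/8$, because $s\sqrt k/16>t$.

Suppose that at most $Z/1000$ queries are made. Condition on a run and on an open block. Let $Y$ be the sum of the $\ell\ge k/2$ unrevealed signs of this block. Since $\mathbb E\,Y^2=\ell$ and $\mathbb E\,Y^4\le3\ell^2$, the Paley–Zygmund inequality gives
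$$\Pr[Y^2\ge\ell/8]\ge\tfrac13(7/8)^2>\tfrac14.$$
By symmetry, $Y\ge\sqrt k/4$ and $Y\le-\sqrt k/4$ each have probability greater than $1/8$. Because the block is open, these events imply $S\ge\sqrt k/8$ and $S\le-\sqrt k/8$, respectively.

Whatever the algorithm decides for a point of this block, it is wrong with conditional probability greater than $1/8$. By Lemma 7, it violates (C1) with probability greater than $0.9/8>0.1$, a contradiction. ♦

### 4.3 Comparison from the Viewpoint of Early Stopping

We next determine the price of a small failure probability.

**Theorem 5** Let $t\ge0$, $m\ge3(t+1)$, $n\ge2m$ and $0<\alpha\le0.1$. An algorithm that satisfies (C1) with probability at least $1-\alpha$ on every dataset of $n$ points on a line needs at least
$$\frac n{32}\min\Bigl\{1,\ \frac{\ln(1/(3\alpha))}{t+1}\Bigr\}$$
queries. For $t=0$, the same bound holds for deciding whether any cluster exists.

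**Proof:** Put $s=\lfloor t\rfloor+1$ and $h=m-s\ge2s$. The dataset $D_0$ has $g=\lfloor n/(2h)\rfloor\ge n/(4h)$ widely separated pairs of piles, and its other points are isolated. Each pile has $h$ coincident points, and the piles of a pair are at relative positions $0$ and $1.6$. Every point has slack below $-t$, so (C1) requires $K=\emptyset$.

To obtain $D_1$, choose uniformly a pair, a point $u$ of its first pile, and a set $U$ of $s$ points of its second pile. Move $u$ to position $0.4$ and $U$ to position $1.2$. The only new neighbor pairs are those between $u$ and $U$. The point $u$ now has $m$ neighbors and is a core point. Queries outside $U\cup\{u\}$ have the same answers in both datasets.

Suppose that the algorithm makes at most $q\le n/32$ queries, and put $\beta=8q/n\le1/4$. Fix a run on $D_0$. At least half of the pairs receive at most $2q/g\le\beta h$ queries. If such a pair is chosen, the run avoids $U\cup\{u\}$ with probability at least
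$$(1-\beta)\prod_{i=0}^{s-1}\Bigl(1-\frac{\beta h}{h-i}\Bigr)\ge\frac34(1-2\beta)^s\ge\frac34e^{-4\beta s}.$$

The run on $D_0$ reports no core point with probability at least $0.9$. If it also avoids $U\cup\{u\}$, the same run occurs on $D_1$, where its report is wrong. Therefore
$$\alpha\ge0.9\cdot\tfrac12\cdot\tfrac34\,e^{-32qs/n}\ge\tfrac13e^{-32q(t+1)/n},$$
which gives the bound. For $t=0$, the argument uses only that $D_0$ has no cluster and $D_1$ has one. ♦

For $t=0$, the bound is $n/32$. The heuristic DBRS-H [1, Section 3.3] stops after at most $\lceil(n/m)\ln(1/\alpha)\rceil$ queries, which is fewer than $n/32$ when $m\ge64\ln(1/\alpha)$. Its stopping rule therefore cannot ensure, on every dataset, that the chance of a missed cluster is at most $\alpha$. The rule assumes that any of $m$ points will reveal a cluster, but only a core point does so.

**Corollary 1** Let $d\ge2$, $0<\alpha\le0.1$, $n\ge2m$ and $\sqrt d+\ln(1/\alpha)\le t\le m/(36\sqrt d)$. The number of queries needed to find a $t$-tolerant clustering with probability $1-\alpha$ is
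$$\Omega\Bigl(\frac nt\Bigl(\sqrt d+\log\frac1\alpha\Bigr)\Bigr)\quad\text{and}\quad O\Bigl(\frac nt\,\sqrt d\,\log\frac n\alpha\Bigr).$$
If also $d$ is fixed and $\alpha\le1/n$, it is $\Theta((n/t)\log(1/\alpha))$.

**Proof:** Combine Theorems 2(a), 4 and 5. ♦

## 5. Performance Evaluation

This evaluation is analytical, and we report no experiments.

### 5.1 *MinPts* and the Number of Region Queries

The hard datasets in Theorem 5 are built for one value of *MinPts*. On a fixed dataset, exact classification costs less on average over this parameter.

**Corollary 2** Let $1\le M\le n$ and $0<\alpha\le1/2$. For any dataset in $\mathbb R^d$ with a single property value, the core points can be identified exactly with probability at least $1-\alpha$. Averaged over $MinPts\in\{1,\dots,M\}$, the number of queries is
$$O\Bigl(d^{1/4}\,n\sqrt{\log(n/\alpha)/M}\Bigr).$$

**Proof:** Let $t=(M\sqrt d\log_2(n/\alpha))^{1/2}\ge1$. The claimed bound is $O(nt/M)$, so if $t>n$ we may query every point.

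Otherwise, line 11 of DBNP gives median estimates of all $|N(u)|$ to within $t/2$, with probability at least $1-\alpha$. It takes $O(nt/M)$ queries, and these estimates do not depend on *MinPts*. Query each point whose estimate is within $t/2$ of *MinPts*, and classify the others by their estimates. A point needs this extra query for at most $t+1$ values of *MinPts*. ♦

### 5.2 Other Neighborhood Shapes

The upper bounds use the Euclidean distance only in Lemma 1. Suppose that the neighbor relation is symmetric and is a known Boolean combination of a bounded number of polynomial inequalities of bounded degree. Pollack and Roy [20] show that $f\ge\nu$ polynomials of bounded degree in $\nu$ variables have $(O(f/\nu))^\nu$ sign patterns, zeros included. The counting in Lemma 1 then gives $\kappa=O(d)$. Theorems 1 and 2 and Corollary 2 therefore hold for such relations, with different constants.

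The proofs of Lemmas 1 and 3 also apply to the signs of a real matrix of rank at most $r$ with no zero entries, using the polynomials $\langle x_i,y_j\rangle$. Thus $b$ random rows and $b$ random columns of signs predict the whole sign matrix, with an expected fraction of at most $16r/b$ of the entries wrong.

### 5.3 Run Time

The rule of Lemma 2 can be computed by listing $\mathcal M_b$ with a decision procedure for real polynomial inequalities and then applying the construction in [14]. This takes time exponential in a polynomial of $b$ and $d$. Every other step of DBNP takes time polynomial in $n$, $b$ and $R$. For polyhedral neighborhoods, the rule can be replaced by an efficient one.

**Theorem 6** Suppose that $u$ and $v$ are neighbors exactly when $|\ell_a(u)-\ell_a(v)|\le1$ for each of $p$ linear functions $\ell_a$, where $p$ is known. Let $n\ge2$, $0<t\le n$ and $0<\alpha\le1/2$. A $t$-tolerant clustering can be found with probability at least $1-\alpha$ using
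$$O\bigl(p\,(n/t)\log^{3/2}n\,\log(n/\alpha)\bigr)$$
queries and time polynomial in $n$, $p$ and $\log(1/\alpha)$. Box-shaped neighborhoods have $p=d$.

**Proof:** The Appendix gives a polynomial-time rule that guesses each entry of a $b\times b$ neighborhood matrix from the preceding entries. For all $b\le n$, it is wrong at no more than $\kappa b$ positions, where
$$\kappa=4\bigl(1+4p\lceil\log_22n\rceil\bigr)^2\ln(2en).$$
With this rule, the proof of Lemma 3 gives (3). Use this value of $\kappa$ in line 10. If the resulting $b$ exceeds $n$, query every point and cluster exactly. Otherwise the proof of Theorem 2(a) applies. ♦

## 6. Conclusion

DBRS was built on the idea that most region queries are redundant. We have measured this redundancy for arbitrary Euclidean data. On average, $q$ queries determine the neighborhoods to within $O(dn/q)$ points and their sizes to within $O(\sqrt d\,n/q)$, and both rates are optimal in the range of Theorem 3. DBNP turns these estimates into a guarantee for density, purity and joins at every point. In the range of Corollary 1, its number of queries is optimal up to a logarithmic factor.

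Two questions remain open. We do not know a polynomial-time rule that attains these rates for Euclidean balls, even in the plane. We also do not know the exact logarithmic factor in Corollary 1 when $\alpha$ is constant or $d$ grows. Finally, the constants in Figure 1 were chosen to keep the proofs short and are too large for practical use.

## Appendix

This appendix supplies the rule used in Theorem 6. We write a $b\times b$ neighborhood matrix as $U$, with entry $1$ for neighbors and $-1$ otherwise.

**Definition A1** The matrix $U$ has a ***$\Gamma$-representation*** if there are vectors $P_i,Q_j$ of squared length at most $\Gamma$ such that $U_{ij}\langle P_i,Q_j\rangle\ge1$ for all $i,j$.

**Lemma A1** Under the hypothesis of Theorem 6, $U$ has a $\Gamma$-representation with $\Gamma=1+4p\lceil\log_22b\rceil$.

**Proof:** For each of the $2p$ functions $\ell=\pm\ell_a$, let $V^\ell_{ij}$ be the indicator of $\ell(x_i)>\ell(y_j)+1$. Replace the $2b$ numbers in these comparisons by their ranks among the distinct values, written with $\lceil\log_22b\rceil$ bits.

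One rank exceeds another exactly when, at some bit, the first has 1, the second has 0, and all higher bits agree. At most one bit has this property. For a fixed bit, the indicator of the property is an inner product $\langle\phi_i,\psi_j\rangle$, where each vector is either zero or the standard basis vector indexed by the higher bits.

Form $P_i$ by concatenating $1$ with the vectors $\sqrt2\,\phi_i$ for all functions and bits. Form $Q_j$ by concatenating $1$ with the vectors $-\sqrt2\,\psi_j$. Their squared lengths are at most $\Gamma$, and
$$\langle P_i,Q_j\rangle=1-2\sum_\ell V^\ell_{ij}.$$
This equals $1$ for neighbors and is at most $-1$ otherwise. ♦

The next lemma is a version of the mistake bound in [18]. We include a proof to show that finite precision is sufficient.

**Lemma A2** Given $\Gamma\ge1$, there is a deterministic polynomial-time rule that guesses the entries of a $b\times b$ matrix in row-major order, each from the preceding entries. On any matrix with a $\Gamma$-representation, it makes at most $4b\Gamma^2\ln(2eb)$ mistakes.

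**Proof:** Put $\eta=1/(2\Gamma)$. The rule maintains a symmetric $2b\times2b$ matrix $H$, initially zero. At entry $(i,j)$, let $X$ have ones at $(i,b+j)$ and $(b+j,i)$ and zeros elsewhere. Compute $\operatorname{tr}(e^HX)/\operatorname{tr}e^H$ to within $1/b^2$, and guess the sign of the computed value, breaking ties in a fixed way. After a mistake, add
$$Y=\eta U_{ij}X-\eta^2X^2$$
to $H$.

The eigenvalues of $X$ lie in $\{0,\pm1\}$, and $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Hence $e^Y\preceq I+\eta U_{ij}X$. At a mistake, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{H+Y}\le\operatorname{tr}(e^He^Y)\le\operatorname{tr}e^H+\eta U_{ij}\operatorname{tr}(e^HX)\le(1+b^{-2})\operatorname{tr}e^H.$$
There are at most $b^2$ updates. So at the end $\operatorname{tr}e^H\le2eb$, and therefore $H\preceq\ln(2eb)\,I$.

Let $G$ be the Gram matrix of $P_1,\dots,P_b,Q_1,\dots,Q_b$. It is positive semidefinite with trace at most $2b\Gamma$, so $\operatorname{tr}(GH)\le2b\Gamma\ln(2eb)$. Each mistake increases $\operatorname{tr}(GH)$ by at least $2\eta-2\eta^2\Gamma=1/(2\Gamma)$. The bound follows. ♦
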